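\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\Beta}{{\boldsymbol\beta}}
\newcommand{\g}{{\boldsymbol\gamma}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\inv}{^{-1}}
\newcommand{\ip}{\stackrel{P}{\rightarrow}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Regression of ranked responses: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $Y_i=F(\x_i'\Beta_0+\varepsilon_i)$, with $F$ increasing and with
Gaussian covariates and errors, and that the $Y_i$ are seen only through their
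ranks. Donohue, Gamst, Rissman and Abramson regress the normal scores of the
ranks on the covariates, and state theorems of consistency and asymptotic
normality. The second is false as printed unless $\Beta_0=0$: both its centering
and its covariance must be changed. We prove the first theorem as stated and the
second in corrected form, under the original assumptions, with or without
truncation of the scores. Both follow from one convexity argument, which bounds
the mean of a nonnegative remainder by the error of a Riemann sum.
\end{abstract}

\section{Introduction}

When a response is available only as a rank, a natural procedure is to convert
the ranks to normal scores and run least squares. The estimate is easy to
compute, but its distribution is harder to find. The scores are dependent, and
the normal quantile function is so steep near $0$ and $1$ that the usual
expansions need a separate treatment of the extreme ranks.

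We show that no such treatment is needed in the Gaussian model of \citet{DGRA}.
The main error made in passing to an independent sum is the gap between a convex
function and its tangent lines. It is nonnegative, so it suffices to bound its
mean, and Jensen's inequality does this.

\subsection{The estimator and its limit}

Let the pairs $(\x_i,\varepsilon_i)$ be i.i.d., with $\x_i$ a column vector, and
assume:
\begin{itemize}
\item[(A1)] $\x_i\sim\N_p(0,\Sigma)$, with $\Sigma$ nonsingular;
\item[(A2)] $\varepsilon_i\sim\N(0,\sigma^2)$ is independent of $\x_i$, and
  $\sigma_*=(\Beta_0'\Sigma\Beta_0+\sigma^2)^{-1/2}$ is finite;
\item[(A3)] $Y_i=F(\x_i'\Beta_0+\varepsilon_i)$, with $F$ increasing;
\item[(A4)] the data are the $\x_i$ and the ranks $R_n(Y_i)$, $1\le i\le n$.
\end{itemize}
As in \citet{DGRA}, $F$ leaves the ranks unchanged, so ``increasing'' is meant
strictly. For $0<c\le\infty$ let $\psi_c(z)=\max\{-c,\min\{z,c\}\}$. Fix any
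truncation levels $c_n\in(0,\infty]$ with $c_n\to\infty$, and put
\begin{equation}\label{eq:est}
a_i=\psi_{c_n}\Big(\Phi\inv\Big(\frac{R_n(Y_i)}{n+1}\Big)\Big),\qquad
\Sigma_n=\frac1n\sum_{i=1}^n\x_i\x_i',\qquad
\tilde\Beta_n=\Sigma_n\inv\,\frac1n\sum_{i=1}^n\x_ia_i .
\end{equation}
The choice $c_n=\infty$ gives their Gaussian Quantile Regression, and
$c_n=(\frac12\log n)^{1/2}$ gives their truncated version.

Write $\g=\sigma_*\Sigma\Beta_0$. Theorem 3.8 of \citet{DGRA} says that the
untruncated estimator converges in probability to $\sigma_*\Beta_0$. Their
Theorem 3.13 asserts that, for $c_n=(\frac12\log n)^{1/2}$,
\begin{equation}\label{eq:claim}
S_n=\sqrt n\Big(\frac1n\sum_{i=1}^n\x_ia_i-\g\Big)\Rightarrow\N_p(0,A),\qquad
A=\cov\big(\sigma_*\x_1(\x_1'\Beta_0+\varepsilon_1)\big)=\Sigma+\g\g'.
\end{equation}
\emph{Statement \eqref{eq:claim} is false for every $\Beta_0\ne0$}
(Corollary~\ref{cor:false}). We prove instead that, for every choice of
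$c_n\to\infty$,
\begin{equation}\label{eq:true}
T_n=\sqrt n\Big(\frac1n\sum_{i=1}^n\x_ia_i-\kappa_n\g\Big)\Rightarrow\N_p(0,B),
\qquad \kappa_n=2\Phi(c_n)-1,\qquad B=\Sigma-\tfrac12\g\g'.
\end{equation}
This gives the limit law of the same statistic under the same assumptions. It
reduces to \eqref{eq:claim} when $\Beta_0=0$. It also covers the untruncated
estimator, for which $\kappa_n=1$.

Section 2 describes earlier approaches and what we take from them. Section 3
proves the two theorems, and Section 4 locates the error behind \eqref{eq:claim}.
The appendix proves two elementary lemmas and the corollaries.

\section{Background}

\subsection{Concomitants}
Listed in the order of the responses, the $\x_i$ are concomitants of order
statistics. In a Gaussian model it is standard to split a concomitant into a
multiple of the ranked variable and an independent residual; see \citet{DG}, and
\citet{Kim} for an application to regression on rank scores. The same splitting
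explains why least squares with Gaussian covariates recovers the direction of
$\Beta_0$ under an unknown link \citep{Bri}. We use it too. It leaves one
difficult term, a linear combination of normal order statistics with unbounded
weights.

\subsection{$L$-statistics and rank correlations}
General limit theorems for such combinations go back to \citet{CGJ},
\citet{Sti} and \citet{Sho}. They rest, respectively, on exponential
representations of order statistics, H\'ajek's projection, and weighted empirical
processes. \citet{KW} obtain the closely related expansion of the normal scores
correlation coefficient from the theory of \citet{RSZ}. The untruncated case of
\eqref{eq:true} is within reach of this classical theory, and we do not claim
that limit law as new. Our proof uses none of these theorems.

\subsection{The distance between a sample and its scores}
Let $Z_{1:n}<\dots<Z_{n:n}$ be standard normal order statistics and let
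$q_k=\Phi\inv(k/(n+1))$. Expanding the square relates $\sum q_kZ_{k:n}$ to
$\sum(Z_{k:n}-q_k)^2$. This device is familiar from tests of normality
\citep{dWV,dB}, and it gives the shortest earlier route we know to the
untruncated case. The work then lies in bounding the sum of squares. Its mean is
$O(\log\log n)$; the recent preprint \citet{RE} derives a bound of this order from
the Wasserstein rate for Gaussian samples, for which see \citet{BL} and
\citet{BF}. \citet{KA} compare order statistics with their scores one at a time,
using tail inequalities.

We need only a bound of order $\log n$, and we obtain it without estimating the
fluctuation of any order statistic. Replacing the square by the loss function of
\citet{Hub} lets the same argument handle every truncation level.

\subsection{Expected order statistics}
\citet{AC} showed that, for a symmetric unimodal law, the mean of the $k$th order
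statistic is at least as far from the center as the $k/(n+1)$ quantile; see also
\citet{vZ}. Lemma~\ref{lem:sign} is the normal case. We include its short proof,
which is also classical. Our contribution is to use this inequality to control
the whole remainder in the limit theorem (Lemma~\ref{lem:gap}).

\section{Consistency and asymptotic normality}

\subsection{Consistency}

The notation is listed in Table~\ref{tab}. The $Z_i$ are i.i.d.\ standard normal
and have the same ranks as the $Y_i$. Hence, almost surely, the pairs
$(Z_i,\hat Z_i)$ are the pairs $(Z_{k:n},q_k)$ in some order.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
$Z$, $\Phi$, $\phi$ & a standard normal variable, its distribution function, its density\\
$Z_i=\sigma_*(\x_i'\Beta_0+\varepsilon_i)$ & standardized latent responses, with order statistics $Z_{k:n}$\\
$\g=\E\x_iZ_i=\sigma_*\Sigma\Beta_0$ & covariance of covariate and latent response\\
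$q_k=\Phi\inv(k/(n+1))$ & normal scores, $1\le k\le n$\\
$\hat Z_i=q_{R_n(Y_i)}$, \ $a_i=\psi_{c_n}(\hat Z_i)$ & score of observation $i$, before and after truncation\\
$\Psi_c(z)=\int_0^z\psi_c=\frac12z^2-\frac12(|z|-c)_+^2$ & Huber's function, even and convex\\
$\ell_n=4\log(n+1)$ & bound on the remainders\\
\hline
\end{tabular}
\caption{Notation.}\label{tab}
\end{table}

We start with two facts about the scores, both proved in the appendix. The first
comes from Jensen's inequality. The second compares a Riemann sum with its
integral.

\begin{lem}[Ali and Chan]\label{lem:sign}
If $q_k\ge0$ then $\E Z_{k:n}\ge q_k$, and if $q_k\le0$ then $\E Z_{k:n}\le q_k$.
\end{lem}

\begin{lem}\label{lem:riemann}
Let $h$ be even and nondecreasing on $[0,\infty)$, with $0\le h(z)\le z^2/2$. Then
\[
\Big|\sum_{k=1}^nh(q_k)-n\E h(Z)\Big|\le\ell_n .
\]
\end{lem}

Together they give the estimate on which both theorems rest.

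\begin{lem}\label{lem:gap}
For every $0<c\le\infty$, the variable
\[
D_c=\sum_{i=1}^n\Big[\Psi_c(Z_i)+\tfrac12\psi_c(\hat Z_i)^2-Z_i\psi_c(\hat Z_i)\Big]
\]
satisfies $D_c\ge0$ and $\E D_c\le\ell_n$.
\end{lem}

\begin{proof}
Checking $|z|\le c$ and $|z|>c$ separately gives
\begin{equation}\label{eq:dual}
z\psi_c(z)=\Psi_c(z)+\tfrac12\psi_c(z)^2 .
\end{equation}
Summing in the order of the ranks, we therefore have
\[
D_c=\sum_{k=1}^n\Big[\Psi_c(Z_{k:n})-\Psi_c(q_k)-\psi_c(q_k)(Z_{k:n}-q_k)\Big].
\]
Each term is nonnegative, because $\Psi_c$ lies above its tangent at $q_k$. Since
$\psi_c(q_k)$ has the sign of $q_k$, Lemma~\ref{lem:sign} gives
$\psi_c(q_k)(\E Z_{k:n}-q_k)\ge0$. So, by Lemma~\ref{lem:riemann},
\[
\E D_c\le n\E\Psi_c(Z)-\sum_{k=1}^n\Psi_c(q_k)\le\ell_n .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:cons}
Under (A1)--(A4), for any $c_n\to\infty$, including $c_n=\infty$, we have
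$\tilde\Beta_n\ip\sigma_*\Beta_0$.
\end{thm}

\begin{proof}
Since $\psi_{c_n}$ is $1$-Lipschitz,
$|a_i-Z_i|\le|\hat Z_i-Z_i|+(|Z_i|-c_n)_+$. Also
$\sum(\hat Z_i-Z_i)^2=2D_\infty$. Lemma~\ref{lem:gap} thus gives
\begin{equation}\label{eq:delta}
\delta_n:=\frac1n\sum_{i=1}^n\E(a_i-Z_i)^2\le\frac{4\ell_n}n+2\E(|Z|-c_n)_+^2\to0 .
\end{equation}
By the Cauchy--Schwarz inequality,
$\E\|n\inv\sum\x_i(a_i-Z_i)\|\le(\delta_n\E\|\x_1\|^2)^{1/2}\to0$. By the law of
large numbers, $n\inv\sum\x_iZ_i\ip\g$ and $\Sigma_n\ip\Sigma$. Hence
$\tilde\Beta_n\ip\Sigma\inv\g=\sigma_*\Beta_0$.
\end{proof}

\subsection{Asymptotic normality}

Put $\w_i=\x_i-\g Z_i$. The pair $(\w_i,Z_i)$ is jointly Gaussian and
$\E\w_iZ_i=0$. So the $\w_i$ are i.i.d.\ $\N_p(0,\Sigma-\g\g')$ and independent
of $(Z_1,\dots,Z_n)$.

\begin{thm}\label{thm:clt}
Under (A1)--(A4), for any $c_n\to\infty$, including $c_n=\infty$, the statistic
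$T_n$ of \eqref{eq:true} satisfies
\begin{equation}\label{eq:lin}
T_n=\frac1{\sqrt n}\sum_{i=1}^n\Big[\w_iZ_i+\tfrac12\g(Z_i^2-1)\Big]+o_P(1)
\ \Rightarrow\ \N_p\big(0,\Sigma-\tfrac12\g\g'\big).
\end{equation}
\end{thm}

\begin{proof}
Drop the subscript $c_n$ from $\psi$, $\Psi$ and $D$. We have
\[
T_n=\frac1{\sqrt n}\sum_{i=1}^n\w_ia_i
+\frac{\g}{\sqrt n}\Big(\sum_{i=1}^nZ_ia_i-n\kappa_n\Big).
\]
In the first term we may replace $a_i$ by $Z_i$. Indeed, the $a_i$ are functions
of $Z_1,\dots,Z_n$, so conditioning on these variables and using \eqref{eq:delta}
gives
\[
\E\Big\|\frac1{\sqrt n}\sum_{i=1}^n\w_i(a_i-Z_i)\Big\|^2=\delta_n\E\|\w_1\|^2\to0 .
\]
For the second term, integration by parts and \eqref{eq:dual} give
\[
\kappa_n=\p[|Z|<c_n]=\E Z\psi(Z)=\E\Psi(Z)+\tfrac12\E\psi(Z)^2 .
\]
By the definition of $D$,
\[
\sum_{i=1}^nZ_ia_i-n\kappa_n
=\sum_{i=1}^n\big[\Psi(Z_i)-\E\Psi(Z)\big]
+\frac12\Big[\sum_{k=1}^n\psi(q_k)^2-n\E\psi(Z)^2\Big]-D .
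\]
By Lemmas~\ref{lem:riemann} and \ref{lem:gap}, each of the last two terms has
$L_1$ norm at most $\ell_n=o(\sqrt n)$. The first differs from
$\frac12\sum(Z_i^2-1)$ by a centered i.i.d.\ sum of variance at most
$\frac n4\E(|Z|-c_n)_+^4=o(n)$. This proves the expansion in \eqref{eq:lin}.

The summands in \eqref{eq:lin} are i.i.d.\ and centered. Their two parts are
uncorrelated, with covariances $\Sigma-\g\g'$ and $\frac12\g\g'$. The central
limit theorem completes the proof.
\end{proof}

Three corollaries follow, with proofs in the appendix. The first decides when the
printed statement holds.

\begin{cor}\label{cor:false}
Let $c_n=(\frac12\log n)^{1/2}$. If $\Beta_0=0$, then \eqref{eq:claim} holds. If
$\Beta_0\ne0$, then $\|S_n\|\ip\infty$, and no deterministic recentering of $S_n$
converges to $\N_p(0,A)$.
\end{cor}

The second replaces the two corollaries in \citet{DGRA}.

\begin{cor}\label{cor:two}
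Let $\dot\Beta_n=\Sigma\inv n\inv\sum\x_ia_i$ be the estimator for known $\Sigma$.
Then both
\[
\sqrt n\big(\tilde\Beta_n-\kappa_n\sigma_*\Sigma_n\inv\Sigma\Beta_0\big)
\quad\text{and}\quad
\sqrt n\big(\dot\Beta_n-\kappa_n\sigma_*\Beta_0\big)
\]
converge in distribution to $\N_p(0,\Sigma\inv B\Sigma\inv)$.
\end{cor}

The third removes the random centering. It also compares $\tilde\Beta_n$ with the
least squares estimate $\check\Beta_n$ that one would compute from the unobserved
values $\x_i'\Beta_0+\varepsilon_i$.

\begin{cor}\label{cor:dir}
We have
\[
\sqrt n\Big(\frac{\tilde\Beta_n}{\kappa_n\sigma_*}-\Beta_0\Big)\Rightarrow
\N_p\Big(0,\ \sigma^2\Sigma\inv+\big(\tfrac12-2\sigma_*^2\sigma^2\big)\Beta_0\Beta_0'\Big).
\]
If $\Beta_0\ne0$, then
$\tilde\Beta_n/\|\tilde\Beta_n\|-\check\Beta_n/\|\check\Beta_n\|=o_P(n^{-1/2})$.
\end{cor}

\section{Discussion}

The argument of \citet{DGRA} for \eqref{eq:claim} passes through the statistics
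$S_n^{(1)}$ and $S_n^{(2)}$, obtained from $S_n$ on replacing $a_i$ by
$\psi_{c_n}(Z_i)$ and by $Z_i$. Their Lemmas 3.9 and 3.12 assert that
$S_n^{(2)}-S_n^{(1)}$ and $S_n^{(1)}-S_n$ vanish in probability. Both proofs bound
the mean square of a sum by the sum of the mean squares, although the summands
are not orthogonal. In fact,
\[
S_n^{(2)}-S_n^{(1)}=\sqrt n(1-\kappa_n)\g+o_P(1),\qquad
S_n^{(1)}-S_n=\frac{\g}{2\sqrt n}\sum_{i=1}^n(Z_i^2-1)+o_P(1).
\]
The first equation follows by computing the mean and variance of an i.i.d.\ sum,
and the second then follows from \eqref{eq:lin}. Thus truncation moves the
center, and ranking changes the covariance.

After multiplication by $\Sigma\inv$, both effects are parallel to $\Beta_0$. To
first order they leave the estimated direction unchanged, and the direction is
the quantity of practical interest. Corollary~\ref{cor:dir} explains why, in the
Gaussian simulations of \citet{DGRA}, the angle estimated from ranks was as
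accurate as the angle estimated from the full data.

Three lemmas serve both theorems here, where the original argument has eleven.
The proof needs no expansion of $\Phi\inv$, no convergence of the empirical
distribution function, and no variance or covariance of order statistics. Its only
limit theorems for sums are the law of large numbers and the central limit
theorem in their i.i.d.\ forms.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:sign}}
\begin{proof}
By symmetry we may assume $q_k\ge0$, that is, $k-1\ge n-k$. The density $f$ of
$Z_{k:n}$ is proportional to $\Phi(z)^{k-1}\Phi(-z)^{n-k}\phi(z)$, so
$f(z)\ge f(-z)$ for $z>0$. Let $V\ge0$ have density $f(z)-f(-z)$ on $(0,\infty)$,
with its remaining mass at $0$. Then $\E h(V)=\E h(Z_{k:n})$ for the odd functions
$h(z)=z$ and $h(z)=\Phi(z)-\frac12$. Now $\Phi(Z_{k:n})$ is a uniform order
statistic, and $\Phi$ is concave on $[0,\infty)$. By Jensen's inequality,
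\[
\Phi(q_k)=\frac k{n+1}=\E\Phi(Z_{k:n})=\E\Phi(V)\le\Phi(\E V)=\Phi(\E Z_{k:n}).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:riemann}}
\begin{proof}
The points $q_k$ cut the line into $n+1$ cells, each of normal probability
$1/(n+1)$. On a bounded cell, $h$ is at most its value at an endpoint farthest
from $0$, and different cells give different endpoints. Conversely, for $q_k\ne0$
we have $h\ge h(q_k)$ on the cell adjoining $q_k$ on the side away from $0$, and
these cells are distinct. Since $h(0)=0$, it follows that
\[
(n+1)\E[h(Z);\,|Z|\le q_n]\ \le\ \sum_{k=1}^nh(q_k)\ \le\ (n+1)\E h(Z).
\]
The right inequality gives $\sum h(q_k)-n\E h(Z)\le\frac12\le\ell_n$. The event
$G=\{|Z|>q_n\}$ has probability $2/(n+1)$, and $\E e^{Z^2/4}=\sqrt2$. So the left
inequality and Jensen's inequality give
\[
n\E h(Z)-\sum_{k=1}^nh(q_k)\le\frac{n+1}2\E[Z^2;G]=\E[Z^2\mid G]
\le4\log\E[e^{Z^2/4}\mid G]\le4\log\frac{n+1}{\sqrt2}\le\ell_n .\qedhere
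\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:false}}
\begin{proof}
We have $S_n=T_n-\sqrt n(1-\kappa_n)\g$ and
$A=\cov(\w_1Z_1+\g Z_1^2)=\Sigma+\g\g'$. If $\Beta_0=0$, then $S_n=T_n$ and $A=B$.
Otherwise $\g\ne0$, and $1-\Phi(c)\sim\phi(c)/c$ gives
\[
\sqrt n(1-\kappa_n)\sim\frac{2n^{1/4}}{\sqrt{\pi\log n}}\to\infty .
\]
Since $T_n$ is tight, $\|S_n\|\ip\infty$. A deterministic recentering of $S_n$ has
the form $T_n+\mathbf m_n$. If it converges in distribution, then $\mathbf m_n$ is
bounded, and passing to a subsequence shows that the limit is a translate of
$\N_p(0,B)$. But $A-B=\frac32\g\g'\ne0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:two}}
\begin{proof}
The two quantities equal $\Sigma_n\inv T_n$ and $\Sigma\inv T_n$, and
$\Sigma_n\inv\ip\Sigma\inv$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:dir}}
\begin{proof}
By \eqref{eq:est} and \eqref{eq:true},
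\[
\Sigma_n\sqrt n(\tilde\Beta_n-\kappa_n\sigma_*\Beta_0)
=T_n-\frac{\kappa_n}{\sqrt n}\sum_{i=1}^n(\sigma_*\x_i\x_i'\Beta_0-\g).
\]
The last sum is centered and i.i.d., and $\kappa_n\to1$. The summand in
\eqref{eq:lin} equals $\x_iZ_i-\g-\frac12\g(Z_i^2-1)$. Subtracting, and
multiplying by $(\kappa_n\sigma_*\Sigma_n)\inv$, we get
\[
\sqrt n\Big(\frac{\tilde\Beta_n}{\kappa_n\sigma_*}-\Beta_0\Big)
=\frac1{\sqrt n}\sum_{i=1}^n\Big[\Sigma\inv\x_i\varepsilon_i-\tfrac12\Beta_0(Z_i^2-1)\Big]+o_P(1).
\]
The stated limit follows from $\cov(\x_1\varepsilon_1)=\sigma^2\Sigma$,
$\var(Z_1^2)=2$ and $\E\x_1\varepsilon_1Z_1^2=2\sigma_*^2\sigma^2\Sigma\Beta_0$.

The quantity $\sqrt n(\check\Beta_n-\Beta_0)=\Sigma_n\inv n^{-1/2}\sum\x_i\varepsilon_i$
has the same expansion without the multiple of $\Beta_0$. The derivative of
$\mathbf v\mapsto\mathbf v/\|\mathbf v\|$ at $\Beta_0$ annihilates $\Beta_0$, so
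the delta method gives the second assertion.
\end{proof}

\end{document}
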